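# Sharp limits of diversification for mean-absolute deviation with independent risks: the best constant in the $L^1$ Marcinkiewicz–Zygmund inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean-absolute deviation (MAD) model and its Wasserstein distributionally robust version (DR-MAD) are intended for returns that are not normal. For such returns, however, MAD obeys no aggregation rule like the additivity of variance. We determine optimal substitutes for that rule when the centered portfolio return is a sum of independent, integrable, mean-zero contributions $X_1,\dots,X_n$. No symmetry, common distribution or finite variance is assumed. The main result is

$$\mathbb E\Big|\sum_i X_i\Big|\ \ge\ (2-\sqrt2)\,\mathbb E\Big(\sum_i X_i^2\Big)^{1/2},$$

where $2-\sqrt2$ cannot be increased. This identifies the best lower constant in the $L^1$ case of the Marcinkiewicz–Zygmund inequality. The bound remains true when the expectation on the right is replaced by a larger quantity, a Wasserstein regularization of the standard deviation. We also find, for every $n$, the largest possible ratio of $\sum_i\mathbb E|X_i|$ to $\mathbb E|\sum_iX_i|$. Corresponding bounds follow for the worst-case MAD over a type-1 Wasserstein ball centered at a model with independent factors.

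**Keywords** MAD portfolio model · Diversification · Marcinkiewicz–Zygmund inequality · Khintchine inequality · Wasserstein distributionally robust optimization

**Mathematics Subject Classification** 60E15 · 91G10 · 90C15

## 1 Introduction

The theory of Markowitz [13] explains diversification through one identity: variances of independent risks add up. Konno and Yamazaki [10] replaced variance by mean-absolute deviation (MAD), which needs only a first moment and leads to a linear program. For normal returns MAD equals $\sqrt{2/\pi}$ times the standard deviation, so the two models describe diversification in the same way.

The case for MAD, however, rests on returns that are skewed or heavy-tailed. With such data in mind, Chen, Wu, Li, Ding and Chen [2] introduced the distributionally robust MAD (DR-MAD) model, which takes the worst case over a Wasserstein ball, and reduced it to two linear programs. This settles how to compute the portfolio. It leaves a more basic question: once normality is dropped, how is the MAD of a portfolio related to its volatility, and how much of it can diversification remove?

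We answer this question with optimal constants for independent sources of risk. The DR-MAD model suggests the extremal configuration. Its worst case is approached by a very rare, very large jump that displaces the mean, either upward or downward. We prove that two independent jumps of this kind, in opposite directions, are extremal in the $L^1$ Marcinkiewicz–Zygmund inequality.

### 1.1 Related literature

We first discuss the portfolio models and then the relevant moment inequalities.

#### 1.1.1 MAD models and diversification

The DR-MAD model [2] builds on the framework of Mohajerin Esfahani and Kuhn [15], and Zhou and Liu [19] treat a semi-deviation variant. The work on these two portfolio models concerns reformulation, computation and the choice of the radius.

A common measure of diversification is the sum of the stand-alone risks divided by the portfolio risk [3]. For the standard deviation and $n$ independent risks, this ratio is at most $\sqrt n$. For MAD the question goes back to Hornich's work on risk theory [7]. Tukey [18] treated deviations from medians. For deviations from means, which are the ones used in the MAD model, Mattner [14] found the optimal bound for identically distributed summands. That assumption excludes both unequal weights and heterogeneous assets.

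#### 1.1.2 First-moment inequalities for independent sums

Marcinkiewicz and Zygmund [11, 12] proved that $\mathbb E|\sum X_i|$ and $\mathbb E(\sum X_i^2)^{1/2}$ are comparable for independent mean-zero summands. For symmetric summands the best lower constant is $1/\sqrt2$, by Szarek's sharp Khintchine inequality [17]. Symmetrization then gives $1/(2\sqrt2)\approx0.354$ in general. See [4, 16] for further work on these constants. To our knowledge, the best lower constant without symmetry has not been determined before.

Johnson and Schechtman [8] showed that $\mathbb E|\sum X_i|$ is comparable, up to universal constants, to an $L^1+L^2$ norm of the marginal distributions. Klass [9] compared it with a related truncated-moment function and obtained constants that are optimal as the number of identically distributed summands tends to infinity.

Our starting point is Haagerup's Fourier proof of Szarek's inequality [5]. Havrilla and Tkocz [6] adapted it to other symmetric distributions, and Zhou [20] applied it, through the modulus of the characteristic function, to weighted sums of Bernoulli variables with a common parameter. In those settings each summand is a multiple of one given variable. Here every summand has an arbitrary distribution, and most of the work lies in handling this freedom.

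### 1.2 Contributions and overview

All results assume independent, integrable, mean-zero contributions. There are three.

(i) The best lower constant in the $L^1$ Marcinkiewicz–Zygmund inequality is $2-\sqrt2\approx0.586$. In particular, symmetric summands are not extremal. More strongly, for every $n\ge2$ we find both optimal constants in the $L^1+L^2$ comparison.

(ii) Mattner's bound holds without the assumption of identical distributions. This gives the exact maximal diversification ratio of MAD for every $n$. As a by-product of (i), we also record the analogue of Szarek's inequality for stand-alone MADs.

(iii) These bounds pass to the DR-MAD objective, where the Wasserstein radius plays the role of one more independent risk.

Section 2 formulates the models, and Sect. 3 states the results. Section 4 exhibits the extremal markets, which proves optimality of the constants. Section 5 concludes, and the remaining proofs are in the Appendix.

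**Notation 1** We write $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and $\operatorname{clip}(t)=\max\{-1,\min\{t,1\}\}$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. A random variable is *centered* if it is integrable with mean zero. The characteristic function of $Y$ is $\chi_Y$, and $Y'$ denotes an independent copy of $Y$.

## 2 Model formulation

This section introduces the market model, the quantities to be compared with MAD, and the robust objective.

### 2.1 Mean-absolute deviation with independent sources of risk

Let the returns of $m$ assets follow the factor model

$$\xi=\mu+A\zeta,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $\zeta_1,\dots,\zeta_n$ are independent and centered. The $\zeta_i$ may be common factors or idiosyncratic terms. Independent assets correspond to $A=I$. For a portfolio $x\in\mathbb R^m$, with short sales allowed, put

$$X_i=(A^Tx)_i\,\zeta_i,\qquad X=(X_1,\dots,X_n),\qquad S=\sum_{i=1}^nX_i=\xi^Tx-\mathbb E(\xi^Tx).$$

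The portfolio MAD, the stand-alone MADs and the mean square function are

$$M=\mathbb E|S|,\qquad d_i=\mathbb E|X_i|,\qquad H=\mathbb E\|X\|_2 .$$

If $i$ indexes periods rather than factors, $H$ is the expected realized volatility. Conditional Jensen's inequality gives

$$M\ge\max_i d_i.\tag{2}$$

The standard deviation $(\mathbb E\|X\|_2^2)^{1/2}$ may be infinite while $M$ is finite. We therefore regularize it with the type-1 Wasserstein distance $d_W$, taken here with respect to $\|\cdot\|_1$:

$$K=\inf_{\mathbb Q}\Big\{\Big(\int\|y\|_2^2\,\mathbb Q(dy)\Big)^{1/2}+d_W\big(\mathbb Q,\operatorname{Law}(X)\big)\Big\}
=\inf_{Y}\Big\{(\mathbb E\|Y\|_2^2)^{1/2}+\mathbb E\|X-Y\|_1\Big\}.\tag{3}$$

The second infimum is over all random vectors $Y$ coupled with $X$. Replacing $Y_i$ by $\mathbb E[Y_i\mid X_i]$ shows that $K$ depends only on the marginals of $X$. It is the $L^1+L^2$ norm mentioned in Sect. 1.1.2.

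### 2.2 DR-MAD model

Let $\mathbb P$ be the law of $\xi$. Let $\mathbb B_\varepsilon(\mathbb P)$ be the type-1 Wasserstein ball of radius $\varepsilon\ge0$ on $\mathbb R^m$, for an arbitrary norm $\|\cdot\|$. Its members need not have any independence structure. The robust objective is

$$M_\varepsilon=\sup_{\mathbb Q\in\mathbb B_\varepsilon(\mathbb P)}\mathbb E_{\mathbb Q}\big|\xi^Tx-\mathbb E_{\mathbb Q}(\xi^Tx)\big|.$$

This is the objective of [2] when its expected-return constraint is inactive, with $\mathbb P$ in place of the empirical distribution.

**Proposition 1** *With $\eta=\varepsilon\|x\|_*$,*

$$M_\varepsilon=\eta+\max\{\mathbb E|S-\eta|,\ \mathbb E|S+\eta|\}.$$

For an empirical distribution, the infinity norm and long-only weights, this formula is the first case of [2, Theorem 1]. We include a direct proof because the perturbation it uses is needed later.

## 3 Sharp bounds for MAD and DR-MAD

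In this section we reduce the main inequality to an estimate for a single random variable and then state the consequences. For a centered $Y$ and $0<w\le1/2$, define

$$R_w(Y)=\frac{2w}{\pi}\int_0^\infty\frac{1-|\chi_Y(t)|^{1/w}}{t^2}\,dt .$$

Part (a) of the next proposition is Haagerup's step [5]. Part (b) will handle a contribution that dominates the others.

**Proposition 2** *(a) If $0<w_i\le1/2$ and $\sum_iw_i\le1$, then $M\ge\sum_iR_{w_i}(X_i)$.*

*(b) If $Y$ is centered and $d=\mathbb E|Y|$, then $R_{1/2}(Y)\ge d/2$ and $R_{1/2}(Y)\ge\mathbb E(|Y|-d/2)_+$.*

We next bound $R_w$ from below by quantities that no longer involve the characteristic function.

**Proposition 3** *Let $Y$ be centered, and let $u$ be a bounded nondecreasing function of $Y$ with $V=\operatorname{Var}u>0$. Let $u'$ be the same function of $Y'$, and put*

$$\Lambda=\frac{\mathbb E[(Y-Y')(u-u')^3]}{\mathbb E[(Y-Y')(u-u')]}.$$

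*For $0<w\le1/2$ and for either choice $\kappa=2-4w$ or $\kappa=8/5$,*

$$\mathbb E[uY]\le\Big(\Lambda+\frac{\kappa V}{w}\Big)^{1/2}R_w(Y).\tag{4}$$

When $u$ is obtained by clipping $Y$, the condition $\mathbb EY=0$ ties the tails of $Y$ to the mean of $u$. This allows $\Lambda$ to be bounded in terms of two moments of $u$, and gives the key estimate.

**Proposition 4** *Let $Y$ be centered and not almost surely zero. Let $\tau>0$, $u=\operatorname{clip}(Y/\tau)$ and $\omega=\mathbb Eu^2$. If $\omega\le w\le1/2$, then*

$$\mathbb E[uY]\le\Big(1+\sqrt{\frac{\omega}{2w}}\Big)R_w(Y).$$

Applying this estimate to all contributions with a common clipping level yields the main theorem.

**Theorem 1** *Let $X_1,\dots,X_n$ be independent and centered. Then $H\le K$ and*

$$(2-\sqrt2)\,K\ \le\ M\ \le\ \frac{2\sqrt n}{1+\sqrt n}\,K.\tag{5}$$

*Moreover,*

$$(2-\sqrt2)\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}\le\ \mathbb E\Big|\sum_iX_i\Big|\ \le\ 2\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}.\tag{6}$$

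*For every $n\ge2$, both constants in (5) and the lower constant in (6) are optimal. The upper constant in (6) is optimal among constants independent of $n$.*

The upper bound in (6) is classical. The next theorem describes what the stand-alone MADs alone imply about $M$.

**Theorem 2** *Let $X_1,\dots,X_n$ be independent and centered, with $n\ge2$. Put $k=\lfloor n/2\rfloor$ and*

$$c_n=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.$$

*Then*

$$M\ge c_n\sum_id_i\tag{7}$$

*and*

$$M\ge\Big(\frac12\sum_id_i^2\Big)^{1/2}.\tag{8}$$

*For every $n\ge2$, each bound is attained with $M>0$.*

Thus the largest diversification ratio is $1/c_n\sim\sqrt{\pi n/2}$. The constant $c_n$ is the one found in [14] for identically distributed summands. Inequality (8) is a short variation on the arguments of [5, 6, 20], whereas (7) is proved by a different method, using polynomials with real roots.

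**Corollary 1** *Under model (1), for every $x$ and every $\varepsilon\ge0$, put $\eta=\varepsilon\|x\|_*$ and $H_\eta=\eta+\mathbb E(\eta^2+\|X\|_2^2)^{1/2}$. Then*

$$(2-\sqrt2)H_\eta\le M_\varepsilon\le2H_\eta,\tag{9}$$

$$M_\varepsilon\ge\eta+c_{n+1}\Big(\eta+\sum_id_i\Big),\qquad M_\varepsilon\ge\eta+\Big(\frac{\eta^2+\sum_id_i^2}{2}\Big)^{1/2}.\tag{10}$$

*For each fixed $\eta$, neither constant in (9) can be improved uniformly over all models (1).*

**Remark 1** Inequalities (6)–(8) remain true if the $X_i$ are integrable and are independent and centered only conditionally on a $\sigma$-field, for example one generated by a common stochastic volatility. Apply them conditionally and take expectations, using convexity of the Euclidean norm for (8). Some restriction on dependence is necessary, since a perfect hedge has $M=0$.

## 4 Extremal markets

The examples below prove all optimality statements of Sect. 3. Throughout, $B_1,B_2,\dots$ are independent Bernoulli variables with parameter $p$, and $q=1-p$.

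### 4.1 Rare jumps

*Opposite directions.* Let $X_1=B_1/p-1$, $X_2=1-B_2/p$ and $X_i=0$ for $i>2$. Direct calculation gives

$$M=2q,\qquad H=\sqrt2\,q+2q\sqrt{p^2+q^2}.$$

The ratio $M/H$ equals Szarek's constant at $p=1/2$ and tends to $2/(2+\sqrt2)=2-\sqrt2$ as $p\to0$; see Table 1. Since $K\ge H$, the lower constants in (5) and (6) are optimal.

**Table 1** The ratio $M/H$ for two opposite jumps

| $p$ | 0.5 | 0.1 | 0.01 | $\to0$ |
|---|---|---|---|---|
| $M/H$ | 0.7071 | 0.6201 | 0.5892 | 0.5858 |

*The same direction.* Let $X_i=B_i/p-1$ for all $i$. Then $M=2\mathbb ES_-\ge2nq^n$. Taking $Y=(-1,\dots,-1)$ in (3) gives $H\le K\le\sqrt n+n$. Letting $p\to0$ shows that the upper constant in (5) is optimal. Letting $n\to\infty$ afterwards does the same for (6).

Finally, fix $\eta$ and replace $X$ by $tX$. As $t\to\infty$, the ratio $M_\varepsilon/H_\eta$ tends to $M/H$. Hence the constants in (9) are optimal.

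### 4.2 Bernoulli markets

Let $p=k/n$ and $X_i=B_i-p$. Then $S>0$ exactly when $\sum_iB_i>k$. Identity (19) below, with $j=k$, gives

$$M=\binom{n-1}{k}p^kq^{n-1-k}\sum_id_i=c_n\sum_id_i.$$

So the equally weighted portfolio in this market attains (7). Equality holds in (8) for two independent symmetric signs, with all other contributions zero. Table 2 compares the result with the normal case.

**Table 2** Largest diversification ratio $\sum_id_i/M$ for $n$ independent risks

| $n$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Normal risks, $\sqrt n$ | 1.414 | 1.732 | 2.000 | 2.236 | 3.162 |
| Arbitrary risks, $1/c_n$ | 2.000 | 2.250 | 2.667 | 2.894 | 4.063 |

## 5 Conclusion

For independent centered risks, we have determined the extreme values of the ratio of MAD to the Wasserstein-regularized standard deviation, and the exact maximal benefit of diversification. The first result gives the best lower constant, $2-\sqrt2$, in the $L^1$ Marcinkiewicz–Zygmund inequality. Its extremal configuration consists of the same rare jumps that drive the worst case in the DR-MAD model.

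The results concern the first moment only, and the proof does not give the best constants for other exponents. Corollary 1 also needs a center of the form (1), so it does not apply directly to an unstructured empirical distribution. Other exponents and weaker forms of independence are natural next questions.

## 6 Appendix

### 6.1 Appendix I: Proof of Proposition 1

Let $\mathbb Q\in\mathbb B_\varepsilon(\mathbb P)$, and couple $\tilde\xi\sim\mathbb Q$ with $\xi$ so that $\mathbb E\|\tilde\xi-\xi\|\le\varepsilon$. The variable $\Delta=x^T(\tilde\xi-\xi)$ satisfies $\mathbb E|\Delta|\le\eta$. By the triangle inequality and convexity,

$$\mathbb E|S+\Delta-\mathbb E\Delta|\le\eta+\mathbb E|S-\mathbb E\Delta|\le\eta+\max_\pm\mathbb E|S\pm\eta|.$$

Conversely, choose $z$ with $\|z\|=1$ and $x^Tz=\|x\|_*$. Let $B$ be Bernoulli$(p)$ and independent of $\zeta$. The law of $\xi\pm(\varepsilon B/p)z$ lies in the ball, so

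$$M_\varepsilon\ge\mathbb E|S\pm\eta(B/p-1)|.\tag{11}$$

The right side is at least $(1-p)\big(\mathbb E|S\mp\eta|+\eta\big)-pM$. Let $p\to0$. ∎

### 6.2 Appendix II: Proof of Proposition 2

The identity $|s|=\frac2\pi\int_0^\infty(1-\cos st)t^{-2}dt$ and Tonelli's theorem give the standard formula [1]

$$\mathbb E|Z|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\chi_Z(t)}{t^2}\,dt.$$

(a) By independence and the weighted arithmetic–geometric mean inequality,

$$\operatorname{Re}\chi_S\le\prod_i|\chi_{X_i}|\le\sum_iw_i|\chi_{X_i}|^{1/w_i}+1-\sum_iw_i.$$

Inserting this in the formula proves (a).

(b) Since $|\chi_Y|^2=\chi_{Y-Y'}$, we have $2R_{1/2}(Y)=\mathbb E|Y-Y'|$, which is at least $d$ by Jensen's inequality. Next, $|Y-Y'|=|Y_+-Y'_+|+|Y_--Y'_-|$ and $\mathbb EY_\pm=d/2$. Therefore

$$\mathbb E|Y-Y'|\ge\sum_\pm\mathbb E|Y_\pm-d/2|=2\sum_\pm\mathbb E(Y_\pm-d/2)_+=2\,\mathbb E(|Y|-d/2)_+ .\qquad∎$$

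### 6.3 Appendix III: Proof of Proposition 3

Put $r=1/(2w)\ge1$, $D=Y-Y'$, $v=u-u'$ and

$$y(t)=1-|\chi_Y(t)|^2=\mathbb E(1-\cos tD)\in[0,1].$$

Then

$$R_w(Y)=\frac1\pi\int_0^\infty\frac{1-(1-y(t))^r}{r}\,\frac{dt}{t^2}.$$

*Step 1: a concave minorant.* Define

$$g(y)=\frac{y}{1+(r-1)y}\quad\text{if }\kappa=2-4w,\qquad g(y)=\frac{1-e^{-ry}}{r}\quad\text{if }\kappa=\frac85 .$$

Both functions are increasing and concave on $[0,\infty)$ and vanish at $0$. Both are at most $(1-(1-y)^r)/r$ on $[0,1]$. For the first, this follows from Bernoulli's inequality $(1-y)^{-r}\ge1+ry/(1-y)$. For the second, it follows from $1-y\le e^{-y}$.

*Step 2: an integral estimate.* We claim that for all $\theta>0$ and $s\in\mathbb R$,

$$\frac2\pi\int_0^\infty g\big(\theta(1-\cos st)\big)\frac{dt}{t^2}\ge\frac{|s|\,\theta}{\sqrt{1+\kappa r\theta}}.\tag{12}$$

By scaling it suffices to take $s=1$. Since $\sum_{j\in\mathbb Z}(t+2\pi j)^{-2}=1/(2-2\cos t)$, the left side equals

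$$I=\frac1\pi\int_0^\pi\frac{g(\theta(1-\cos t))}{1-\cos t}\,dt.$$

For the first choice of $g$,

$$I=\frac\theta\pi\int_0^\pi\frac{dt}{1+(r-1)\theta(1-\cos t)}=\frac{\theta}{\sqrt{1+2(r-1)\theta}},$$

and $2(r-1)=\kappa r$.

For the second choice, integrate by parts using $(1-\cos t)^{-1}=-\frac{d}{dt}\cot(t/2)$, and then substitute $z=\sin(t/2)$. This gives

$$I=\frac\theta\pi\int_0^\pi(1+\cos t)e^{-r\theta(1-\cos t)}dt=\theta\int_0^1\frac4\pi\sqrt{1-z^2}\;e^{-2r\theta z^2}dz.$$

Both $\frac4\pi\sqrt{(1-z^2)_+}$ and $\frac4\pi e^{-4z^2/\pi}$ are probability densities on $[0,\infty)$. On $[0,1)$ the logarithm of their ratio is concave in $z^2$ and vanishes at $0$. Hence the first minus the second changes sign once, from positive to negative. As $e^{-2r\theta z^2}$ is decreasing,

$$I\ge\theta\int_0^\infty\frac4\pi e^{-4z^2/\pi-2r\theta z^2}dz=\frac{\theta}{\sqrt{1+\pi r\theta/2}}.$$

Since $\pi/2<8/5$, this proves (12).

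*Step 3: two applications of Jensen's inequality.* Let $h=v^2/(2V)$, so that $\mathbb Eh=1$. In this step all expectations are restricted to $\{v\ne0\}$. Monotonicity and concavity of $g$ give

$$g(y(t))\ge\mathbb E\Big[h\,g\Big(\frac{1-\cos tD}{h}\Big)\Big].$$

Integrate in $t$ and apply (12) with $s=D$ and $\theta=1/h$:

$$R_w(Y)\ge\frac12\,\mathbb E\frac{|D|}{\sqrt{1+\kappa r/h}}=\frac12\,\mathbb E\frac{Dv}{\sqrt{v^2+\kappa V/w}}.$$

Here $Dv=|D||v|$ because $u$ is a nondecreasing function of $Y$. Also $\frac12\mathbb E[Dv]=\mathbb E[uY]$, because $\mathbb EY=0$, and this number is positive because $V>0$.

Under the probability measure with density $Dv/\mathbb E[Dv]$, the mean of $v^2$ is $\Lambda$. Convexity of $s\mapsto(s+\kappa V/w)^{-1/2}$ now yields (4). ∎

### 6.4 Appendix IV: Proof of Proposition 4

By homogeneity we may take $\tau=1$. Replacing $Y$ by $-Y$ if necessary, assume $a:=-\mathbb Eu\ge0$. Then $V=\omega-a^2$, which is positive because $Y$ takes both signs. By Proposition 3, it suffices to show that

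$$\Lambda+\frac{\kappa V}{w}\le(1+b)^2,\qquad b=\sqrt{\frac{\omega}{2w}},\tag{13}$$

for one of the two choices of $\kappa$.

*Step 1: bounds on $\Lambda$.* Let $Z=Y-u$ and $z=\mathbb E|Z|$. Then $\mathbb EZ=a$, so $z\ge a$. On $\{Z\ne0\}$ we have $u=\operatorname{sign}Z$. Consequently

$$\mathbb E[Yu]=\omega+z,\qquad\mathbb E[Yu^2]=\mathbb Eu^3+a,\qquad\mathbb E[Yu^3]=\mathbb Eu^4+z.$$

Expanding the cube and using $\mathbb EY=0$ gives

$$\tfrac12\mathbb E[(Y-Y')(u-u')^3]=\mathbb E[Yu^3]+3a\,\mathbb E[Yu^2]+3\omega\,\mathbb E[Yu].$$

Therefore

$$\Lambda=1+3\omega+\frac{\Gamma}{\omega+z},\qquad\Gamma=\mathbb E\big[(1-u^2)(-u^2-3au)\big].$$

Since $-u^2-3au\le9a^2/4$ and $z\ge a$, we obtain

$$\Lambda\le1+3\omega+\frac{9a^2(1-\omega)}{4(\omega+a)}.\tag{14}$$

For a second bound, put $\gamma=(\omega+a)/(1+a)$. Then $\gamma\ge a$ and $\mathbb E[(1-u)(u+\gamma)]=0$. It follows that

$$\mathbb E[(1-u^2)(u+\gamma)]=\mathbb E[(1-u)(u+\gamma)^2]\ge0,$$

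that is, $\mathbb E[-u(1-u^2)]\le\gamma(1-\omega)$. Together with $-u^2-3au\le a^2-au$, this gives $\Gamma\le a(a+\gamma)(1-\omega)\le2a\gamma(1-\omega)$. Hence

$$\Lambda\le1+3\omega+\frac{2a(1-\omega)}{1+a}=(1+a)^2+V\Big(1+\frac{2}{1+a}\Big).\tag{15}$$

We shall also use, for $0\le a\le s\le1$,

$$(1+a)^2+(s^2-a^2)\Big(1+\frac2{1+a}\Big)=(1+s)^2-\frac{2(s-a)(1-s)}{1+a}\le(1+s)^2.\tag{16}$$

*Step 2: reduction to three values of $w$.* Keep $Y$ fixed and let $w$ vary in $[\omega,1/2]$. If $\omega\ge1/10$, use $\kappa=2-4w$ throughout. If $\omega<1/10$, use $\kappa=8/5$ on $[\omega,1/5]$ and $\kappa=2-4w$ on $[1/5,1/2]$.

Since $1/w=2b^2/\omega$, on each of these intervals the left side of (13) minus the right side has the form $C_0-2b+C_2b^2$. Such a function of $b>0$ is convex or decreasing, so its maximum is at an endpoint. It therefore suffices to verify (13) in three cases:

- $w=1/2$ and $\kappa=0$;
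- $w=1/5$, $\kappa\le8/5$ and $\omega<1/10$;
- $w=\omega$ and $\kappa=\min\{8/5,\,2-4\omega\}$.

The first case follows from (15) and (16) with $s=\sqrt\omega$.

*Step 3: the case $w=1/5$.* By (15), the left side of (13) is at most $(1+a)^2+11V$. Write $a=t\sqrt\omega$ with $0\le t\le1$. Since $b^2=5\omega/2$, it suffices to show

$$2t+\sqrt\omega\,\big(\tfrac{17}2-10t^2\big)\le\sqrt{10}.$$

The left side is affine in $\sqrt\omega\in[0,1/3]$. At $0$ it is at most $2$. At $1/3$ it is at most $\frac{17}6+\frac3{10}=\frac{47}{15}<\sqrt{10}$.

*Step 4: the case $w=\omega\le1/4$.* Now $(1+b)^2=\frac32+\sqrt2>2.914$. Put $C=9(1-\omega)/4$ and $a=t\omega$ with $t\ge0$. By (14),

$$\Lambda+\frac{\kappa V}\omega\le1+3\omega+\kappa+\omega\,\frac{t^2(C-\kappa-\kappa t)}{1+t}.$$

In this range $\kappa\ge1$, and

$$C-\kappa\le\max\Big\{\frac{13}{20},\frac{1+7\omega}4\Big\}\le\frac{11}{16}.$$

The last term in the preceding bound is thus at most

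$$\omega\max_{t\ge0}t^2\Big(\frac{11}{16}-t\Big)=\frac{4\omega}{27}\Big(\frac{11}{16}\Big)^3<\frac\omega{20}.$$

The function $1+3.05\,\omega+\min\{8/5,2-4\omega\}$ has its maximum $2.905$ at $\omega=1/10$. This proves (13).

*Step 5: the case $1/4\le w=\omega\le1/2$.* Here $\kappa V/\omega=2-2a^2/\omega-4V$. By (15),

$$\Lambda+\frac{\kappa V}\omega\le\Phi(a,\omega):=(1+a)^2+2-\frac{2a^2}\omega-\Big(1+\frac{2a}{1+a}\Big)(\omega-a^2).$$

Suppose $a\ge1/2$. For $\omega\le1/2$ we have $\partial\Phi/\partial\omega\ge2a^2/\omega^2-2\ge0$, so $\Phi(a,\omega)\le\Phi(a,1/2)$. The latter is the left side of (16) with $s=1/\sqrt2$. It is therefore at most $\frac32+\sqrt2$.

Suppose $a\le1/2$. Using $2a/(1+a)\ge4a/3$ and $a^3\le a^2/2$, and then maximizing over $a$, we get

$$\Phi\le3-\omega+\Big(2-\frac{4\omega}3\Big)a-\Big(\frac2\omega-\frac83\Big)a^2
\le3-\frac\omega2+\frac{2\omega^3}{3(3-4\omega)}\le3-\frac\omega2+\frac{2\omega^3}3 .$$

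The last expression is convex in $\omega$. Its values at $1/4$ and $1/2$ are $3-\frac{11}{96}$ and $3-\frac16$, both less than $2.9$. This proves (13) in all cases. ∎

### 6.5 Appendix V: Proof of Theorem 1

For any $Y$ coupled with $X$,

$$\mathbb E\|X\|_2\le(\mathbb E\|Y\|_2^2)^{1/2}+\mathbb E\|X-Y\|_1.$$

Hence $H\le K$, and the lower bound in (6) follows from that in (5).

*The lower bound in (5).* Discard the contributions that vanish almost surely. If at most one remains, taking $Y=0$ gives $K\le M$. So assume that at least two remain. For $\tau>0$ put

$$u_i=\operatorname{clip}(X_i/\tau),\qquad\omega_i=\mathbb Eu_i^2>0,\qquad\Omega=\sum_i\omega_i.$$

We claim that

$$\Omega\le1\quad\Longrightarrow\quad\sum_i\mathbb E[u_iX_i]\le\Big(1+\frac1{\sqrt2}\Big)M.\tag{17}$$

If every $\omega_i\le1/2$, this follows from Propositions 4 and 2(a) with $w_i=\omega_i$.

Otherwise we may assume $\omega_1>1/2$. Put $\alpha=\sqrt{\omega_1}$ and $\beta=(\sum_{i\ge2}\omega_i)^{1/2}$. Then $0<\beta<1/\sqrt2<\alpha$ and $\alpha+\beta\le\sqrt2$. Choose $w_1=1/2$ and $w_i=\omega_i/(2\beta^2)\in[\omega_i,1/2]$ for $i\ge2$. These weights sum to one, so the numbers $R_i=R_{w_i}(X_i)$ satisfy $\sum_iR_i\le M$.

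Proposition 4 gives $\mathbb E[u_iX_i]\le(1+\beta)R_i$ for $i\ge2$. Proposition 2(b) gives $R_1\ge d_1/2$ and

$$\mathbb E[u_1X_1]\le\mathbb E(|X_1|-d_1/2)_++\frac{d_1}2\,\mathbb E|u_1|\le R_1+\frac{\alpha d_1}2 .$$

Adding these bounds and using (2),

$$\sum_i\mathbb E[u_iX_i]\le(1+\beta)M-\beta R_1+\frac{\alpha d_1}2\le(1+\beta)M+\frac{\alpha-\beta}2\,d_1\le\Big(1+\frac{\alpha+\beta}2\Big)M.$$

This proves (17).

Now take $Y_i=\tau u_i$ in (3). Since $\mathbb E[u_iX_i]=\tau\omega_i+\mathbb E(|X_i|-\tau)_+$,

$$K\le\sum_i\mathbb E[u_iX_i]+\tau\big(\sqrt\Omega-\Omega\big).\tag{18}$$

The function $\Omega$ is continuous in $\tau$ and tends to $0$ as $\tau\to\infty$. If $\Omega=1$ for some $\tau$, use that $\tau$. Otherwise $\Omega<1$ for all $\tau$, and we let $\tau\to0$. In both cases (17) and (18) give $K\le(1+1/\sqrt2)M$. Finally, $(1+1/\sqrt2)^{-1}=2-\sqrt2$.

*The upper bound in (5).* Put $C=2\sqrt n/(1+\sqrt n)\in[1,2)$ and $f=\operatorname{sign}S$. Replacing $X$ by $-X$ if necessary, assume $\bar f=\mathbb Ef\ge0$. Define

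$$t=\min\{\bar f,C-1\},\qquad g_i=\mathbb E[f\mid X_i]-t.$$

Then $|g_i|\le C$ and $M=\sum_i\mathbb E[g_iX_i]$. The variables $\mathbb E[f\mid X_i]-\bar f$ are projections of $f-\bar f$ onto mutually orthogonal subspaces of $L^2$. Therefore

$$\sum_i\mathbb Eg_i^2\le1-\bar f^{\,2}+n(\bar f-t)^2.$$

If $\bar f\le C-1$, the right side is at most $1$. On $[C-1,1]$ it is convex in $\bar f$, and its value at $\bar f=1$ is $n(2-C)^2=C^2$. So it never exceeds $C^2$. For any $Y$ coupled with $X$, the Cauchy–Schwarz inequality now gives

$$M=\sum_i\mathbb E[g_iY_i]+\sum_i\mathbb E[g_i(X_i-Y_i)]\le C(\mathbb E\|Y\|_2^2)^{1/2}+C\,\mathbb E\|X-Y\|_1.$$

Thus $M\le CK$.

*The upper bound in (6).* With independent symmetric signs $\sigma_i$,

$$M\le\mathbb E\Big|\sum_i\sigma_i(X_i-X_i')\Big|\le2\,\mathbb E\Big|\sum_i\sigma_iX_i\Big|\le2H.$$

Optimality was shown in Sect. 4.1. ∎

### 6.6 Appendix VI: Proof of Theorem 2

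We may assume that the $d_i$ are not all zero.

*Proof of (7).* Normalize $\sum_id_i=1$. Let $B_i=\mathbf 1\{X_i>0\}$; if $X_i=0$ almost surely, let $B_i$ be an independent fair coin instead. Then $p_i=\Pr(B_i=1)$ lies in $(0,1)$, and $\mathbb E[X_iB_i]=d_i/2$. Put $L=\sum_iB_i$ and $L_i=L-B_i$. For $0\le j\le n-1$,

$$\mathbf 1\{L>j\}=\mathbf 1\{L_i>j\}+B_i\mathbf 1\{L_i=j\}.$$

By independence and centering,

$$2\,\mathbb E\big[S\,\mathbf 1\{L>j\}\big]=\sum_id_i\Pr(L_i=j)=:\pi_j.\tag{19}$$

Since $M=2\mathbb ES_+$, we have $M\ge\max_j\pi_j$. The numbers $\pi_0,\dots,\pi_{n-1}$ are positive and sum to one. Their generating polynomial is

$$\sum_j\pi_jz^j=\prod_l(1-p_l+p_lz)\cdot\sum_i\frac{d_i}{1-p_i+p_iz}.$$

If $\operatorname{Im}z>0$, the product is nonzero and the last sum has negative imaginary part. Hence the polynomial has only real roots. Newton's inequalities then say that $a_j=\pi_j/\binom{n-1}j$ satisfies $a_j^2\ge a_{j-1}a_{j+1}$. Equivalently, the sequence

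$$s_0=1,\qquad s_l=\frac{a_l}{a_{l-1}+a_l}\quad(1\le l\le n-1),\qquad s_n=0$$

is nonincreasing.

Let $j$ maximize $\pi_j$. Comparing $\pi_j$ with its neighbors gives $s_j\ge j/n$ and $s_{j+1}\le(j+1)/n$. Thus $p=\max\{s_{j+1},j/n\}\in(0,1)$ lies in both $[s_{j+1},s_j]$ and $[j/n,(j+1)/n]$. The first inclusion implies $a_l\le a_j\big(p/(1-p)\big)^{l-j}$ for all $l$. Multiplying by $\binom{n-1}l$ and summing over $l$, we obtain

$$\pi_j\ge\binom{n-1}jp^j(1-p)^{n-1-j}.$$

The right side is log-concave in $p$, so it is at least the smaller of its values at $j/n$ and $(j+1)/n$. These values are $b_j$ and $b_{j+1}$, where

$$b_l=\binom nl\Big(\frac ln\Big)^l\Big(1-\frac ln\Big)^{n-l},\qquad 0^0=1.$$

Finally, $b_{l+1}/b_l=e_l/e_{n-1-l}$, where $e_0=1$ and $e_l=(1+1/l)^l$ is increasing in $l$. So $b_l$ is smallest at $l=\lfloor n/2\rfloor$, and $M\ge c_n$.

*Proof of (8).* Discard vanishing contributions and normalize $\sum_id_i^2=1$. If some $d_i^2>1/2$, use (2). Otherwise apply Proposition 3 to $X_i$ with $u=\mathbf 1\{X_i>0\}$, $w_i=d_i^2$ and $\kappa=2-4w_i$. Here $\Lambda=1$, $V\le1/4$ and $\mathbb E[uX_i]=d_i/2$, so

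$$\frac{d_i}2\le\Big(1+\frac{2-4w_i}{4w_i}\Big)^{1/2}R_{w_i}(X_i)=\frac{R_{w_i}(X_i)}{\sqrt2\,d_i}.$$

Proposition 2(a) gives $M\ge\sum_id_i^2/\sqrt2=1/\sqrt2$. Attainment of both bounds was shown in Sect. 4.2. ∎

### 6.7 Appendix VII: Proof of Corollary 1

Let $X_0=\eta(B/p-1)$, with $B$ as in (11). Applying (6) to $X_0,X_1,\dots,X_n$ gives

$$M_\varepsilon\ge\mathbb E|X_0+S|\ge(2-\sqrt2)\,\mathbb E\big(X_0^2+\|X\|_2^2\big)^{1/2}\ge(2-\sqrt2)(1-p)H_\eta.$$

Letting $p\to0$ proves the lower bound in (9). By Proposition 1 and (6), $M_\varepsilon\le2\eta+M\le2\eta+2H\le2H_\eta$. Optimality was shown in Sect. 4.1.

For (10), let $\sigma$ be a symmetric sign independent of $X$. Bounding the maximum in Proposition 1 below by the average gives $M_\varepsilon\ge\eta+\mathbb E|S+\eta\sigma|$. Apply Theorem 2 to $\eta\sigma,X_1,\dots,X_n$. ∎
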